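# Leading Error Term of an Adaptive Dominant Subspace Algorithm for Arbitrary Ergodic Observations

Claude

*Autonomous unpublished manuscript*

**Abstract—** Delmas and Cardoso obtained a Gaussian approximation for the projector estimated by the LMS subspace algorithm of Xu and Yang, assuming convergence and independent Gaussian observations. We expand the error to first order for every stationary ergodic input with finite fourth moments and an eigengap. No mixing, Markov, or martingale property is required. The dimension is fixed, the step size $\gamma$ tends to zero, and the initial point lies in the basin of the mean flow. The results hold in probability on a logarithmic time window after the transient, and at later times if short-term sample covariances remain uniformly accurate. A spectral integral separates two cases. When it diverges, the error equals an explicit linear filter of the data, up to a remainder negligible against the root mean square of that filter. When it converges, the error is of order at most $\gamma$ and has a different explicit form. Every rate $\gamma^\alpha$ with $0<\alpha<1$ occurs, with a non-Gaussian limit, for some Gaussian input. The original covariance formula remains valid for arbitrary ergodic sources in white Gaussian noise. For an orthonormal start, we also prove that the deviation from orthonormality, divided by $\gamma$, tends to an explicit constant.

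**Index Terms—** Asymptotic performance analysis, ergodic observations, long memory, subspace tracking.

## I. INTRODUCTION

### Subspace Tracking With Dependent Observations

Stochastic gradient rules for the dominant eigenspace of a covariance matrix are used in array processing and in online principal component analysis (PCA), where the inputs are usually time series. For the rule of Xu [2] and Yang [3], Delmas and Cardoso [1] derived the asymptotic covariance of the estimated projector from the Gaussian approximation theorem of [4]. Their observations are independent and Gaussian, and convergence of the algorithm and of its moments is assumed. They also ask for the order of the deviation from orthonormality, which they estimate by simulation.

The same method was applied to Oja's rule and to short-memory correlated data in [5], [6]. Tadić [7] proved convergence to a stationary point for decreasing steps, independent data, and bounded iterates. For Oja's normalized iteration with independent data, Gaussian approximations in growing dimension were proved by Lunde, Sarkar, and Ward [8] in rank one and by Xu and Li [9] in any rank. Mixing and Markov data are treated in [10], [11].

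For general constant-step algorithms, recent work on biases and Gaussian limits includes [12]–[14], and mean square bounds under long-memory noise are given in [15]. Among results for ergodic inputs, the closest is that of Bucklew, Kurtz, and Sethares [16]. They study bounded intervals of $\gamma t$ and obtain fluctuation limits under an additional central limit hypothesis. Averaged linear recursions with ergodic inputs are studied in [17]. We know of no published result that expands the error after the transient for all ergodic inputs.

### Algorithm Under Study

Let $x_t$ be real or complex $n$-vectors and put $M_t=x_tx_t^H$. The $n\times r$ matrix $W_t$ is updated by

$$W_{t+1}=W_t+\gamma h(W_t,M_t),\qquad h(W,M)=(2M-MWW^H-WW^HM)W. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $R=EM_0$. The projector $\Pi$ onto the first $r$ eigenvectors is estimated by $P_t=W_tW_t^H$. We assume throughout:

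**(A1)** $(x_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, $E\|x_0\|^4<\infty$, and $g=\lambda_r-\lambda_{r+1}>0$.

**(A2)** $W_0$ is fixed, and the solution of $\dot w=h(w,R)$, $w(0)=W_0$, satisfies $ww^H\to\Pi$.

Assumption (A2) concerns only the mean flow. It holds whenever $W_0$ has orthonormal columns and $\Pi W_0$ has rank $r$ (Section II-C).

We work in an eigenbasis, so that $R=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of size $r$. Superscripts 1 and 2 denote blocks, and $y_t$, $z_t$ are the two blocks of $x_t$. Matrices carry the Frobenius norm, and linear maps between matrices carry the operator norm. We put $\nu_t=1+\|x_t\|^2$. Limits are taken as $\gamma\to0$, and $O_P$, $o_P$ denote orders in probability.

*Outline of the Paper:* Section II introduces a linear filter, compares the algorithm with it, and states the two main theorems. Section III derives limit laws and applies them to Oja's iteration and to direction-of-arrival (DOA) estimation. Section IV gives examples with nonstandard rates. Section V concludes, and the remaining proofs are in Section VI.

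## II. ASYMPTOTIC PERFORMANCE ANALYSIS

### A. A Short Review of Ergodic Averages

For an integrable stationary ergodic sequence $\beta_s$, we use three consequences of the ergodic theorems.

**(E1)** Almost surely, $\max_{k\le N}\|\sum_{0\le j<k}(\beta_j-E\beta_0)\|=o(N)$.

**(E2)** If $\beta_s$ is real and $\kappa>E\beta_0$, then
$$\sup_{k\ge0}\sum_{j=s}^{s+k-1}(\beta_j-\kappa)\quad\text{and}\quad\sup_{k\ge0}\sum_{j=s-k}^{s-1}(\beta_j-\kappa)$$
are almost surely finite, and their laws do not depend on $s$. The second is Loynes' variable from queueing theory [19].

**(E3)** If $\beta_0\in L^2$, the averages converge in $L^2$, and the spectral measure of $\beta_s-E\beta_0$ has no atom at zero.

### B. The Linear Filter and the Time Window

The sequence $\xi_t=z_ty_t^H$ is centered and square integrable. Its entries are written $\xi_t^{ba}$, $a\le r<b$. The map $\mathcal GK=K\Lambda_1-\Lambda_2K$ multiplies entry $(b,a)$ by $g_{ab}=\lambda_a-\lambda_b\ge g$. Define

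$$L_t=\gamma\sum_{k\ge0}(I-\gamma\mathcal G)^k\xi_{t-1-k},\qquad \delta=\delta_\gamma=\big(\gamma^2+E\|L_0\|^2\big)^{1/2}. \tag{2}$$

Let $\mu_{ab}$ be the spectral measure of $\xi^{ba}$, and put

$$\mathcal I=\sum_{a\le r<b}\int\frac{d\mu_{ab}(\omega)}{|e^{i\omega}-1|^2}\in[0,\infty].$$

*Lemma 1:* We have $\delta\to0$ and

$$E\|L_0\|^2=\gamma^2\sum_{a\le r<b}\int\frac{d\mu_{ab}(\omega)}{|e^{i\omega}-1+\gamma g_{ab}|^2}. \tag{3}$$

If $\mathcal I=\infty$, then $\delta/\gamma\to\infty$. If $\mathcal I<\infty$, then $\delta\asymp\gamma$, and $L_t/\gamma$ converges in $L^2$ to a centered stationary sequence $u_t$ with $\xi_t=u_{t+1}-u_t$.

The last assertion is the classical coboundary criterion; see [20].

We observe the algorithm at a deterministic time $t=t_\gamma$. Let

$$\Delta(t)=\max\Big\{\gamma\Big\|\sum_{s\le j<s'}(M_j-R)\Big\|:\ 0\le s<s'\le t,\ s'-s\le1/\gamma\Big\}.$$

The conditions on $t$ are as follows.

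**(T1)** $\liminf\gamma t/\log(1/\delta)>1/g$.

**(T2)** Either (a) $\gamma t=O(\log(1/\delta))$, or (b) $\Delta(t)\to0$ in probability.

Condition (T1) makes the slowest transient $e^{-g\gamma t}$ smaller than $\delta$. Every input admits times satisfying (T1) and (T2a), for instance $\gamma t\sim(2/g)\log(1/\delta)$. When $\delta\asymp\sqrt\gamma$, this is the regime $\gamma\asymp(\log t)/t$ used in [8], [9]. Alternative (b) allows much later times.

*Lemma 2:* Condition (T2b) holds for independent observations if $t=o(\gamma^{-2})$. It holds for centered real or circular Gaussian inputs with bounded spectral density if $\log t=o(1/\gamma)$.

### C. Local Form of the Recursion

When the top block $W^1$ is invertible, set

$$K=W^2(W^1)^{-1},\qquad F=W^1(W^HW-I)(W^1)^{-1},\qquad \theta=(K,F).$$

The tangent matrix $K$ is standard in streaming PCA; see [9]. The matrix $F$ measures the deviation from orthonormality. Like the projector used in [1], both are unchanged by a rotation of the columns of $W$. Define

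$$A(M)\theta=\big(M^{22}K-KM^{11}-M^{21}F,\ -2(M^{11}F+FM^{11})\big).$$

The map $\mathcal D=-A(R)$ is diagonal. It acts as $\mathcal G$ on $K$ and multiplies $F_{aa'}$ by $2(\lambda_a+\lambda_{a'})\ge4\lambda_r\ge4g$.

*Lemma 3:* There are $\eta_0\in(0,1/2]$ and $C$ with the following property. Let $M$ be Hermitian, $\|\theta\|\le\eta_0$, and $\gamma\|M\|\le\eta_0$. Then $W+\gamma h(W,M)$ has an invertible top block, and its coordinates are

$$\theta_+=\theta+\gamma(M^{21},0)+\gamma A(M)\theta+\gamma^2(0,M^{12}M^{21})+\gamma\rho. \tag{4}$$

The remainder $\rho$ and its second component $\rho^F$ satisfy

$$\|\rho\|\le C\|\theta\|\big(\|M\|\|\theta\|+\gamma\|M\|^2\big),\qquad \|\rho^F\|\le C\|\theta\|\big(\|M\|\|F\|+\gamma\|M\|^2\big). \tag{5}$$

Moreover,

$$WW^H-\Pi=\begin{pmatrix}F&K^H\\K&0\end{pmatrix}+O(\|\theta\|^2). \tag{6}$$

Near $\theta=0$, the mean flow is therefore $\dot\theta=-\mathcal D\theta+O(\|\theta\|^2)$. The exact formulas (15) and (16) below show that the flow preserves $w^Hw=I$, and that on this set $\dot K=-\mathcal GK$ and $w^1(w^1)^H=(I+K^HK)^{-1}$. This proves the sufficient condition given for (A2).

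### D. Comparison With the Filter

Write $A_s=A(M_s)$. The next lemma applies either to pairs $(K,F)$, with $g_*=g$, or to the second component alone, with $g_*=4\lambda_r$. For an integer $m\ge1$, put

$$\bar A_s=\frac1m\sum_{j=0}^{m-1}(A_{s-j}+\mathcal D),\qquad U_s=\frac1m\sum_{j=1}^{m-1}\sum_{i=1}^{j}(A_{s-i}+\mathcal D).$$

Then $A_s+\mathcal D=\bar A_s+U_{s+1}-U_s$. Correctors of this kind come from the perturbed test function method [18]. Here $m$ stays fixed as $\gamma\to0$, which is why no rate in the ergodic theorem is needed.

*Lemma 4:* Let $0<\eta\le1/2$ and $\gamma\|\mathcal D\|\le1$. Suppose that $\gamma\|U_s\|\le\eta$ for $t_0\le s\le t_1$ and that, for $t_0\le s<t_1$,

$$X_{s+1}=X_s+\gamma(A_sX_s+b_s+e_s),\qquad \|e_s\|\le C_0\eta\nu_s\|X_s\|+q_s,$$
$$\ell_{s+1}=\ell_s+\gamma(b_s-\mathcal D\ell_s).$$

For a constant $C_1$ that does not depend on $m$, $\eta$, or $\gamma$, define

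$$d_s=X_s-\ell_s-\gamma U_sX_s,\qquad \beta_s=2\|\bar A_s\|+C_1\eta\nu_s,$$
$$f_s=\beta_s\|\ell_s\|+2q_s+\gamma\|U_{s+1}\|\|b_s\|,\qquad \Phi(s,s')=\exp\Big(\gamma\sum_{s\le j<s'}(\beta_j-g_*)\Big).$$

Then $\|X_s\|\le2(\|d_s\|+\|\ell_s\|)$ and

$$\|d_{t_1}\|\le\Phi(t_0,t_1)\|d_{t_0}\|+\gamma\sum_{t_0\le s<t_1}\Phi(s+1,t_1)f_s. \tag{7}$$

By (E3), $\|\beta_0\|_{L^2}$ is as small as we wish when $m$ is large and $\eta$ is small. To use (7), we must also keep the iterates near $\theta=0$.

*Lemma 5:* Assume (T2) and $\gamma t\to\infty$. Then $\gamma\max_{0\le s<t}\nu_s\to0$ in probability. For every $\eta>0$ there is $T>0$ such that, with $t_0=\lfloor T/\gamma\rfloor$ and with probability tending to one,

$$\|\theta_s\|\le\eta\quad\text{for all }t_0\le s\le t,$$

and $\max_{s\le t_0}\|W_s\|$ is bounded by a constant.

### E. Main Results

Put $\mathcal S(K)=\begin{pmatrix}0&K^H\\K&0\end{pmatrix}$, and define the $r\times r$ matrix

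$$\Sigma_{aa'}=\frac{E\big[\|z_0\|^2\,y_{0,a}\,\overline{y_{0,a'}}\big]}{2(\lambda_a+\lambda_{a'})}. \tag{8}$$

**Theorem 1:** Assume (A1), (A2), (T1), and (T2).

(i) In all cases, $P_t-\Pi=O_P(\delta)$.

(ii) If $\mathcal I=\infty$, then
$$P_t-\Pi=\mathcal S(L_t)+o_P(\delta). \tag{9}$$

(iii) If $\mathcal I<\infty$, then
$$\frac{P_t-\Pi}{\gamma}=\mathcal S(u_t+B)+\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}+o_P(1), \tag{10}$$
where $B=\mathcal G^{-1}E[z_0z_0^Hu_0-u_0y_0y_0^H]$.

**Theorem 2:** Assume (A1), (A2), (T2), and $\gamma t\to\infty$. Suppose that $W_0^HW_0=I$ or that $\liminf\gamma t/\log(1/\gamma)>1/(4\lambda_r)$. Then

$$\gamma^{-1}(W_t^HW_t-I)=(W_t^1)^H\,\Sigma\,W_t^1+o_P(1), \tag{11}$$

and $\gamma^{-1}\|W_t^HW_t-I\|\to\|\Sigma\|$ in probability.

### F. Analysis

Theorem 1 reduces the nonlinear recursion to a linear statistic of the data. It does not assume that this statistic has a limit law or that $\delta$ behaves like a power of $\gamma$.

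Theorem 2 answers the question raised in [1, Sec. II-F]. The deviation from orthonormality is of exact order $\gamma$ unless $\xi_0=0$ almost surely. Its leading size is deterministic and depends only on the law of a single observation. Thus the memory of the input can change the order of the subspace error, but it has no effect on this constant.

For centered real or circular Gaussian observations, $y_0$ and $z_0$ are independent. Then $\Sigma=\frac14(\lambda_{r+1}+\dots+\lambda_n)I$, and

$$W_t^HW_t=\Big(1+\frac\gamma4\sum_{b>r}\lambda_b\Big)I+o_P(\gamma). \tag{12}$$

The squared deviation is therefore proportional to $\gamma^2$, the order observed in [1].

## III. FURTHER INVESTIGATIONS

Assumptions (A1), (A2), (T1), and (T2) are in force in this section and the next.

### A. Transfer of Limit Laws

Let $S_k=\sum_{j=1}^k\xi_{-j}$.

*Corollary 1:* Suppose that $\|S_k\|_{L^2}=O(k^H)$ for some $H\in(0,1)$, and that the finite-dimensional laws of $\gamma^HS_{\lfloor\tau/\gamma\rfloor}$, $\tau\ge0$, converge to those of a process $Z(\tau)$. Then

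$$\gamma^{H-1}(P_t-\Pi)\to_{\mathcal L}\mathcal S(X),\qquad X=\mathcal G\int_0^\infty e^{-\tau\mathcal G}Z(\tau)\,d\tau .$$

If $H=1/2$ and $Z$ is a Brownian motion, then $X=\int_0^\infty e^{-\tau\mathcal G}dZ(\tau)$ is Gaussian, with

$$E\big[X^{ba}\overline{X^{b'a'}}\big]=\frac{E\big[Z^{ba}(1)\overline{Z^{b'a'}(1)}\big]}{g_{ab}+g_{a'b'}}. \tag{13}$$

The same formula holds without conjugates. In particular, (13) applies to all independent inputs satisfying (A1), with $Z(1)$ having the covariance of $\xi_0$.

For independent circular Gaussian inputs, the entries of $X$ are independent and circular, with variances $\lambda_a\lambda_b/(2g_{ab})$. This is formula (46) of [1], now obtained without a convergence hypothesis. By Lemma 2, it holds from the end of the transient up to any time with $\log t=o(1/\gamma)$.

### B. Gaussian Inputs of Arbitrary Memory

Let $x_t$ be centered circular Gaussian, and let $m_a$ be the spectral measure of its $a$th coordinate. Since $R^{21}=0$, Isserlis' formula gives

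$$E\big[\xi_k^{ba}\overline{\xi_0^{ba}}\big]=E[x_{k,b}\overline{x_{0,b}}]\;\overline{E[x_{k,a}\overline{x_{0,a}}]}.$$

Hence $\mu_{ab}$ is the image of $m_b\otimes m_a$ under $(\omega,\omega')\mapsto\omega-\omega'$. The error is governed by the overlap between the spectra of the dominant and minor components. If their supports on the circle are disjoint, then $\mathcal I<\infty$ and the error is $O_P(\gamma)$.

*Corollary 2:* For such an input with $\mathcal I=\infty$, the ratio $\|P_t-\Pi\|/\delta$ is bounded away from zero and infinity in probability. There are events $\Omega_\gamma$ of probability tending to one such that

$$E\big[\|P_t-\Pi\|^2\mathbf 1_{\Omega_\gamma}\big]\sim2\gamma^2\sum_{a\le r<b}\iint\frac{dm_b(\omega)\,dm_a(\omega')}{|e^{i(\omega-\omega')}-1+\gamma g_{ab}|^2}. \tag{14}$$

For white inputs, the right side is asymptotic to $\gamma\sum\lambda_a\lambda_b/g_{ab}$, the mean square error (48) of [1].

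### C. Comparison With Oja's Normalized Iteration

*Proposition 1:* Let $W_0$ be orthonormal with $\Pi W_0$ of rank $r$, and let $W_{s+1}$ be an orthonormal basis of the range of $(I+\gamma M_s)W_s$. Then parts (i) and (ii) of Theorem 1, and Corollaries 1 and 2, hold for this iteration.

In fixed dimension, this extends the linearization in [9] from independent sub-Gaussian data to all inputs satisfying (A1) with $\mathcal I=\infty$. Unlike [9], we give no finite-sample bound and do not let $n$ grow.

### D. Application to DOA Tracking

Consider the array model $x_t=\mathbf E s_t+n_t$, where $\mathbf E$ is an $n\times r$ steering matrix of rank $r$. The noise is an independent sequence of circular Gaussian vectors with covariance $\sigma^2I$, $\sigma^2>0$, and is independent of the sources.

*Corollary 3:* Let $s_t$ be any stationary ergodic sequence with finite fourth moments and $Es_0s_0^H$ nonsingular. Then $\gamma^{-1/2}(P_t-\Pi)\to_{\mathcal L}\mathcal S(X)$. The entries $X^{ba}$ are independent circular Gaussian variables with variances

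$$\frac{\lambda_a\sigma^2}{2(\lambda_a-\sigma^2)}.$$

The sources may be non-Gaussian, have arbitrarily long memory, or be tones with random phases. Under the nondegeneracy condition of [1, Sec. III-C], the MUSIC estimates are differentiable functions of $P_t$ near $\Pi$. The limiting covariance (74) of [1] therefore holds for all these sources. A related insensitivity of batch estimates to source correlation is known [24].

## IV. EXAMPLES

Take $n=2$, $r=1$, and $\lambda_1>\lambda_2>0$. Let $y_t$ and $z_t$ be independent circular Gaussian sequences. For $p,q>0$, give $y$ the spectral density $\lambda_1p|\omega|^{p-1}$ on $(-1,0)$, and give $z$ the density $\lambda_2q\,\omega^{q-1}$ on $(0,1)$. This input is ergodic because its spectrum has no atom.

*Proposition 2:* If $p+q<2$, then $\gamma^{-(p+q)/2}(P_t-\Pi)\to_{\mathcal L}\mathcal S(X)$, where

$$X=\sqrt{pq\lambda_1\lambda_2}\int_0^\infty\!\!\int_0^\infty\frac{u^{(q-1)/2}\,v^{(p-1)/2}}{g+i(u+v)}\,dB_1(u)\,d\overline{B_2}(v)$$

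and $B_1,B_2$ are independent standard complex Brownian motions. The variable $X$ is not Gaussian. If $p+q>2$, then $\mathcal I<\infty$ and (10) applies.

Every rate $\gamma^\alpha$ with $0<\alpha<1$ thus occurs. The case $p+q=1$ shows that the classical rate $\sqrt\gamma$ does not imply a Gaussian limit, even for Gaussian observations.

## V. CONCLUSION

Within the time range (T1)–(T2), ergodicity, fourth moments, an eigengap, and a start in the basin of the mean flow suffice for a first-order expansion of the error of (1). The covariance found by Delmas and Cardoso is the white Gaussian case of this expansion. The deviation from orthonormality has an explicit leading term that does not depend on the memory of the input.

We make no claim about the limit $t\to\infty$ at fixed $\gamma$, or about moments without the restriction to $\Omega_\gamma$. We have not determined whether the logarithmic window (T2a) is the largest one valid for all ergodic inputs.

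## VI. PROOFS

Constants $C$ may change from line to line. A subscript $m$ allows dependence on $m$.

*Proof of Lemma 1:* If $\xi_t^{ba}=\int e^{it\omega}d\zeta(\omega)$ is the spectral representation and $\varrho=1-\gamma g_{ab}$, then

$$L_t^{ba}=\gamma\int\frac{e^{it\omega}}{e^{i\omega}-\varrho}\,d\zeta(\omega),\qquad |e^{i\omega}-\varrho|^2=\gamma^2g_{ab}^2+\varrho\,|e^{i\omega}-1|^2 .$$

This gives (3). The function $\gamma^2/|e^{i\omega}-\varrho|^2$ is at most $g^{-2}$ and tends to zero for $\omega\ne0$. Hence $\delta\to0$ by (E3). If $\mathcal I=\infty$, Fatou's lemma gives $\delta/\gamma\to\infty$. If $\mathcal I<\infty$, dominated convergence gives $L_t^{ba}/\gamma\to\int e^{it\omega}(e^{i\omega}-1)^{-1}d\zeta$ in $L^2$, and this limit has the stated properties. Q.E.D.

*Proof of Lemma 2:* In the independent case, cover $[0,t)$ by $O(1+\gamma t)$ blocks of length $\lceil1/\gamma\rceil$. Each window meets at most two blocks. Kolmogorov's inequality on each block gives $\Pr(\Delta(t)>\varepsilon)\le C(\gamma+\gamma^2t)/\varepsilon^2$.

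In the Gaussian case, fix a vector $c$ and a window. The sum of $|c^Hx_j|^2$ over the window is a combination of independent $\chi_1^2$ variables, with bounded nonnegative weights whose sum is at most $C/\gamma$. By Bernstein's inequality, it deviates from its mean by more than $\varepsilon/\gamma$ with probability at most $2e^{-c_\varepsilon/\gamma}$. Finitely many vectors $c$ determine a Hermitian matrix, and there are at most $t/\gamma$ windows. A union bound concludes. Q.E.D.

*Proof of Lemma 3:* Put $J=\binom IK$, $N=(-K,\ I)$, and $S=W^1(W^1)^H$. Then

$$W=JW^1,\qquad P=WW^H=JSJ^H,\qquad S=(I+F)(I+K^HK)^{-1},$$

which gives (6).

Let $H=2M-MP-PM$ and $Q=SJ^HMJ$. Since $PJ=J(I+F)$, we have $HJ=MJ(I-F)-JQ$. Let $Z$ be the top block of $HJ$. Then

$$Q=M^{11}+O(\|M\|\|\theta\|),\qquad HJ=\binom{0}{M^{21}}+O(\|M\|\|\theta\|),\qquad Z=O(\|M\|\|\theta\|).$$

The updated matrix is $W_+=(I+\gamma H)W$. Its top block $(I+\gamma Z)W^1$ is invertible if $\eta_0$ is small. Using $NJ=0$, we obtain

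$$K_+=K+\gamma\,NMJ\,(I-F)(I+\gamma Z)^{-1}. \tag{15}$$

Here $NMJ=M^{21}+M^{22}K-KM^{11}-KM^{12}K$. Expanding (15) gives the first component of (4).

Next, with $\mathcal E=W^HW-I$ and $Y=W^HMW$, direct multiplication gives

$$\mathcal E_+=\mathcal E-2\gamma(Y\mathcal E+\mathcal EY)+\gamma^2W^HH^2W. \tag{16}$$

Conjugating by $(I+\gamma Z)W^1$ yields

$$F_+=(I+\gamma Z)\big[F-2\gamma(QF+FQ)+\gamma^2S(HJ)^H(HJ)\big](I+\gamma Z)^{-1}.$$

The bracket is $O(\|F\|+\gamma^2\|M\|^2)$. The conjugation changes it by at most $C\gamma\|M\|\|\theta\|$ times its norm. Substituting the expansions of $Q$, $S$, and $HJ$ gives the second component of (4) and the bounds (5). Q.E.D.

*Proof of Lemma 4:* The bound on $\|X_s\|$ follows from $\gamma\|U_s\|\le1/2$. Subtract the two recursions and use $A_s+\mathcal D=\bar A_s+U_{s+1}-U_s$. This gives the identity

$$d_{s+1}=(I-\gamma\mathcal D)d_s+\gamma\bar A_sX_s+\gamma e_s-\gamma^2\mathcal DU_sX_s-\gamma U_{s+1}(X_{s+1}-X_s).$$

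We have $\|I-\gamma\mathcal D\|\le1-\gamma g_*$ and $\|A_s\|\le C\nu_s$. Therefore

$$\|d_{s+1}\|\le(1-\gamma g_*)\|d_s\|+\gamma\big[(\|\bar A_s\|+C\eta\nu_s)\|X_s\|+2q_s+\gamma\|U_{s+1}\|\|b_s\|\big].$$

With $C_1=2C$, the right side is at most $e^{\gamma(\beta_s-g_*)}\|d_s\|+\gamma f_s$. Iteration gives (7). Q.E.D.

*Proof of Lemma 5:* It suffices to treat small $\eta$.

*Step 1: Averaging on bounded intervals.* By (16), the mean flow satisfies $\frac{d}{d\tau}\|\mathcal E\|^2=-8\operatorname{Tr}(\mathcal EY\mathcal E)\le0$. Its solutions starting in a compact set thus remain bounded.

Fix a compact set and a duration $T$. We claim that if $W_s$ lies in this set and $\Delta(t)+\gamma$ is small enough, then

$$\|W_{s+k}-w(\gamma k)\|\le C(\Delta(t)+\gamma)\qquad\text{for }\gamma k\le T,\ s+k\le t, \tag{17}$$

where $w$ is the flow started at $W_s$.

Take $s=0$, and stop at the first time when the left side exceeds one. The sums $V_k=\gamma\sum_{j<k}(M_j-R)$ are $O(\Delta(t))$. Since $\|M_j\|=\operatorname{Tr}M_j$, it follows that $\gamma\sum_{j<k}\|M_j\|\le C$, and hence $\sum_{j<k}\|W_{j+1}-W_j\|\le C$. Because $h$ is linear in $M$, summation by parts gives

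$$\sum_{j<k}h(W_j,V_{j+1}-V_j)=O(\Delta(t)).$$

Thus $W_k=W_0+\gamma\sum_{j<k}h(W_j,R)+O(\Delta(t))$. Gronwall's inequality proves (17) up to and including the stopping time. When $\Delta(t)+\gamma$ is small, that time is therefore never reached.

By (A2), choose $T$ with $\|\theta(w(T))\|<\eta/4$. By (E1), $\Delta(t_0)\to0$. Applying (17) on $[0,t_0]$ shows that, with probability tending to one, $W_s$ is bounded for $s\le t_0$ and $\|\theta_{t_0}\|\le\eta/4$.

*Step 2: Case (T2b).* Here $\gamma\nu_s\le\Delta(t)+C\gamma$ for $s<t$. For small $\eta$, the set $\{W:\|\theta\|\le\eta\}$ is compact, and on it the flow satisfies $\|\theta(\tau)\|\le e^{-g\tau/2}\|\theta(0)\|$. Suppose that $\Delta(t)+\gamma$ is below a suitable constant and that $\|\theta_s\|\le\eta/2$. By (17), the norm stays below $\eta$ during the next $\lfloor1/\gamma\rfloor$ steps and is at most $\eta/2$ at their end. Induction up to time $t$ concludes.

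*Step 3: Case (T2a).* Since $\gamma\le\delta$ and $\gamma t\,\delta\to0$,

$$E\big(\gamma\max_{s<t}\nu_s\big)^2\le C\gamma^2t\to0 .$$

Also $\|L_{s+1}\|^2-\|L_s\|^2\le2\gamma\|L_s\|\|\xi_s\|+\gamma^2\|\xi_s\|^2$, so

$$E\max_{s\le t}\|L_s\|^2\le\delta^2+C\gamma t\,\delta\to0 .$$

Choose $m$ large and $\eta$ small so that $\|\beta_0\|_{L^2}<g/2$. With probability tending to one, $\gamma\|U_s\|\le\eta$ on $[t_0,t]$ and $\gamma\|M_s\|\le\eta_0$ for $s<t$. Suppose that $t_1\le t$ is the first time after $t_0$ with $\|\theta_{t_1}\|>\eta$. By Lemma 3, Lemma 4 applies on $[t_0,t_1]$ with

$$X_s=\theta_s,\qquad b_s=(\xi_s,0),\qquad \ell_s=(L_s,0),\qquad q_s=C\gamma\nu_s^2 . \tag{18}$$

The Cauchy–Schwarz inequality gives

$$Ef_s\le\|\beta_0\|_{L^2}\,\delta+C_m\gamma. \tag{19}$$

Hence $\gamma\sum_{s<t}f_s=O_P(\delta\log(1/\delta))$. By (E2), $\sup_{s\ge t_0}\Phi(t_0,s)\to1$ in probability. By (E1),

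$$\max_{0\le s\le s'\le t}\log\Phi(s,s')\le2\gamma\max_{k\le t}\Big|\sum_{j<k}(\beta_j-E\beta_0)\Big|=o_P(\gamma t)=o_P(\log(1/\delta)).$$

So all these factors $\Phi(s,s')$ are at most $\delta^{-1/2}$ with probability tending to one. The sum in (7) is then $o_P(1)$, uniformly in $t_1$. Finally, $\|d_{t_0}\|\le\frac32\|\theta_{t_0}\|+\|L_{t_0}\|$. Lemma 4 now gives

$$\|\theta_{t_1}\|\le3\|\theta_{t_0}\|+o_P(1)\le\tfrac34\eta+o_P(1).$$

The probability that such a time $t_1$ exists therefore tends to zero. Q.E.D.

*Proof of Theorems 1 and 2:*

*Step 1: An estimate at time $t$.* Given $\kappa\in(0,g/2)$, choose $m$ and $\eta\le\min(\kappa,\eta_0)$ with $\|\beta_0\|_{L^2}<\kappa$. Take $t_0$ from Lemma 5. We work on the event that $\|\theta_s\|\le\eta$ and $\gamma\|U_s\|\le\eta$ on $[t_0,t]$, and that $\gamma\|M_s\|\le\eta_0$ for $s<t$. Its probability tends to one.

By the backward part of (E2), uniformly in $s\le t$,

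$$\Phi(s,t)\le(1+o_P(1))\,e^{-(g_*-\kappa)\gamma(t-s)}.$$

Also $X_t-\ell_t=d_t+\gamma U_tX_t$ and $\gamma\|U_t\|=o_P(1)$. Whenever Lemma 4 applies with a stationary sequence $f_s$, it follows that

$$\|X_t-\ell_t\|\le(1+o_P(1))\Big[e^{-(g_*-\kappa)\gamma(t-t_0)}\|d_{t_0}\|+V\Big]+o_P(1)\|\ell_t\|, \tag{20}$$

where $V=\gamma\sum_{k\ge0}e^{-(g_*-\kappa)\gamma k}f_{t-1-k}$. For small $\gamma$, $EV\le(4/g)Ef_0$.

*Step 2: Parts (i) and (ii).* Use (18). Then $d_{t_0}=O_P(1)$, and by (T1) the exponential in (20) is $o(\delta)$ when $\kappa$ is small. By (19), $EV\le(4/g)(\kappa\delta+C_m\gamma)$. Thus $\theta_t=O_P(\delta)$. If $\mathcal I=\infty$, then $\gamma=o(\delta)$, and Markov's inequality gives

$$\limsup\Pr\big(\|\theta_t-(L_t,0)\|>\varepsilon\delta\big)\le C\kappa/\varepsilon .$$

The left side does not depend on $\kappa$, so it is zero. Parts (i) and (ii) follow from (6).

*Step 3: Integrable forcing.* Suppose that, on the events of Step 1,

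$$X_{s+1}=X_s+\gamma(A_sX_s+b_s+e_s),\qquad \|e_s\|\le C\|\theta_s\|(\nu_s\|X_s\|+p_s), \tag{21}$$

where $b_s$ and $p_s\ge0$ are integrable stationary functions of the input that do not depend on $\gamma$. Suppose also that $e^{-(g_*-\kappa)\gamma t}\|X_{t_0}\|=o_P(1)$ for all small $\kappa$. We claim that $X_t\to\mathcal D^{-1}Eb_0$ in probability.

Given $\varepsilon>0$, choose $c$ so that $b_s'=b_s\mathbf 1\{\|b_s\|\le c\}$ satisfies $E\|b_0-b_0'\|\le\varepsilon$. Let $\ell_s=\gamma\sum_{k\ge0}(I-\gamma\mathcal D)^kb'_{s-1-k}$. Then $\|\ell_s\|\le c/g$, and $\ell_t\to\mathcal D^{-1}Eb_0'$ in $L^2$ by the argument of Lemma 1. Apply (20) with forcing $b'$ and $q_s=C\eta p_s+\|b_s-b_s'\|$. We have

$$Ef_0\le\kappa c/g+2C\kappa Ep_0+2\varepsilon+C_mc\,\gamma .$$

Letting $\gamma\to0$, then $\kappa\to0$, and then $\varepsilon\to0$ proves the claim.

*Step 4: Part (iii).* Put $X_s=\theta_s/\gamma-(u_s,0)$. Since $\xi_s=u_{s+1}-u_s$, equations (4) and (5) give (21) with

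$$b_s=\big(z_sz_s^Hu_s-u_sy_sy_s^H,\ \|z_s\|^2y_sy_s^H\big),\qquad p_s=\nu_s\|u_s\|+\nu_s^2 .$$

Both are integrable. Here $X_{t_0}=O_P(1/\gamma)$ and $\delta\asymp\gamma$, so (T1) gives the condition on the initial value. Hence $X_t\to\mathcal D^{-1}Eb_0=(B,\Sigma)$, and (6) gives (10).

*Step 5: Theorem 2.* Put $X_s=F_s/\gamma$ and $g_*=4\lambda_r$. The bound on $\rho^F$ gives (21) with $b_s=\|z_s\|^2y_sy_s^H$ and $p_s=\nu_s^2$. We always have $X_{t_0}=O_P(1/\gamma)$, which suffices if $\liminf\gamma t/\log(1/\gamma)>1/(4\lambda_r)$.

If instead $W_0^HW_0=I$, then (16) and the boundedness of $W_s$ give, for $s<t_0$,

$$\|\mathcal E_{s+1}\|\le(1+C\gamma\nu_s)\|\mathcal E_s\|+C\gamma^2\nu_s^2,\qquad \mathcal E_0=0 .$$

Since $\gamma\sum_{s<t_0}\nu_s^2=O_P(1)$, we get $\mathcal E_{t_0}=O_P(\gamma)$. So $X_{t_0}=O_P(1)$, which again suffices.

In both cases, $F_t/\gamma\to\Sigma$. Lemma 5 gives $\theta_t\to0$, and hence $W_t^1(W_t^1)^H\to I$. The identity $W_t^HW_t-I=(W_t^1)^{-1}F_tW_t^1$ completes the proof. Q.E.D.

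*Proof of Corollary 1:* The variables $L_t$ and $L_0$ have the same law, and summation by parts gives

$$\gamma^{H-1}L_0=\gamma\,\mathcal G\sum_{k\ge1}(I-\gamma\mathcal G)^{k-1}\gamma^HS_k .$$

This is bounded in $L^2$, so $\delta=O(\gamma^{1-H})$.

By stationarity, $\|S_k-S_{k'}\|_{L^2}\le C|k-k'|^H$. Truncate the sum at $\gamma k\le1/\varepsilon$, and replace $k$ in $S_k$ by the preceding point of the grid $\lfloor j\varepsilon/\gamma\rfloor$. The resulting $L^2$ error tends to zero with $\varepsilon$, uniformly in small $\gamma$. For fixed $\varepsilon$, the new sum converges in law to the corresponding step approximation of $X$. By Fatou's lemma, $\|Z(\tau)-Z(\tau')\|_{L^2}\le C|\tau-\tau'|^H$, so these approximations converge to $X$ in $L^2$. Thus $\gamma^{H-1}L_t\to_{\mathcal L}X$.

If $\mathcal I=\infty$, apply (9). Otherwise $P_t-\Pi$ and $L_t$ are both $O_P(\gamma)$, and both normalized limits are zero. Q.E.D.

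*Proof of Corollary 2:* We use two facts about a real polynomial $p\ne0$ of degree at most two in Gaussian variables. There is an absolute constant $C$ such that

$$\Pr(|p|\le\varepsilon\|p\|_{L^2})\le C\varepsilon^{1/2}\quad\text{[22]},\qquad \|p\|_{L^4}\le3\|p\|_{L^2}\quad\text{[23]}.$$

Both pass to $L^2$ limits, and so apply to the real coordinates of $L_t$. Since $E\|L_t\|^2\sim\delta^2$, the first fact and (9) give the two-sided bound. The second makes $\|L_t\|^2/\delta^2$ uniformly integrable.

Take $\Omega_\gamma=\{\|P_t-\Pi-\mathcal S(L_t)\|\le\varepsilon_\gamma\delta\}$, with $\varepsilon_\gamma\to0$ slowly enough that $\Pr(\Omega_\gamma)\to1$. Then (14) follows from $\|\mathcal S(L_t)\|^2=2\|L_t\|^2$ and (3). Q.E.D.

*Proof of Proposition 1:* The projector does not depend on the choice of basis, so we use symmetric orthonormalization. Since $W_s^HW_s=I$,

$$W_{s+1}=W_s+\gamma h(W_s,M_s)+O(\gamma^2\|M_s\|^2).$$

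Over the intervals in (17), the extra terms sum to at most $C(\gamma\max\|M_s\|)(\gamma\sum\|M_s\|)=O(\Delta(t)+\gamma)$. Hence (17) still holds. Moreover, $F=0$ and

$$K_+=K+\gamma NMJ\big(I+\gamma(MJ)^1\big)^{-1}.$$

For $\theta=(K,0)$, this reads

$$\theta_+=\theta+\gamma(M^{21},0)+\gamma A(M)\theta+O(\gamma\|M\|\|\theta\|^2+\gamma^2\|M\|^2),$$

which justifies (18). The proofs of Lemma 5 and of parts (i) and (ii) use the update only through (17) and (18). The two corollaries use only these parts. Q.E.D.

*Proof of Corollary 3:* The input is ergodic, being a function of an ergodic sequence and an independent i.i.d. sequence. The vectors $z_t$ are independent circular Gaussian with covariance $\sigma^2I$, and they are independent of the entire sequence $y$. Hence $(\xi_{-j})_{j\ge1}$ is a stationary ergodic martingale difference sequence. Its entries are uncorrelated, with variances $\lambda_a\sigma^2$ and zero pseudo-covariances.

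For stationary ergodic square-integrable martingale differences, normalized partial sums converge in finite-dimensional law to a Brownian motion with the covariance of one term [21]. Corollary 1 and (13) conclude. Q.E.D.

*Proof of Proposition 2:* The spectral representations of $y$ and $z$ give

$$L_0=\gamma\sqrt{pq\lambda_1\lambda_2}\int_0^1\!\!\int_0^1\frac{\omega^{(q-1)/2}\,\omega'^{(p-1)/2}}{e^{i(\omega+\omega')}-1+\gamma g}\,dB_1(\omega)\,d\overline{B_2}(\omega').$$

Substitute $\omega=\gamma u$ and $\omega'=\gamma v$. By Brownian scaling, $\gamma^{-(p+q)/2}L_0$ has the law of the integral defining $X$, with $(g+i(u+v))^{-1}$ replaced by

$$\frac{\gamma\,\mathbf 1\{u,v<1/\gamma\}}{e^{i\gamma(u+v)}-1+\gamma g}.$$

This kernel converges pointwise to $(g+i(u+v))^{-1}$, and its squared modulus is at most $C/(1+(u+v)^2)$. The function $u^{q-1}v^{p-1}/(1+(u+v)^2)$ is integrable when $p+q<2$. Dominated convergence therefore gives convergence in $L^2$. In particular, $\delta\asymp\gamma^{(p+q)/2}$, so $\mathcal I=\infty$ and (9) gives the limit law.

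A singular value decomposition of the kernel writes $X=\sum_js_j\zeta_j\overline{\zeta_j'}$, where the $\zeta_j,\zeta_j'$ are independent standard circular Gaussian variables. Conditioning on $\zeta'$ gives

$$E|X|^4=2\Big(\sum_js_j^2\Big)^2+2\sum_js_j^4>2\big(E|X|^2\big)^2 .$$

A circularly symmetric Gaussian variable would give equality, so $X$ is not Gaussian.

Finally, $\mathcal I\asymp\int_0^1\!\int_0^1\omega^{q-1}\omega'^{p-1}(\omega+\omega')^{-2}\,d\omega\,d\omega'$, which is finite when $p+q>2$. Q.E.D.
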